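\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tar}{\bar{\pi}}
\newcommand{\pavg}{\pi_{avg}}
\newcommand{\Unaive}{\hat{U}_{naive}}
\newcommand{\Ubal}{\hat{U}_{bal}}
\newcommand{\Useq}{\hat{U}_{seq}}
\newcommand{\Ubud}{\hat{U}_{bud}}
\newcommand{\Vnaive}{V_{naive}}
\newcommand{\Vbal}{V_{bal}}

\title{Efficient Evaluation from Multiple Loggers\\ That Is Never Worse Than IPS}
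\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interactive systems are redeployed often, so the logs available for evaluating a new policy usually come from several older policies. For such logs, Agarwal, Basu, Schnabel and Joachims proved that the balanced inverse propensity score (IPS) estimator never has larger variance than naive IPS. Later estimators are asymptotically more accurate, but they do not come with this guarantee. In this paper, we determine how accurate an unbiased estimator can be if it must keep the guarantee on every instance and at every sample size. We give an explicit lower bound on its variance and construct an estimator that keeps the guarantee and attains the bound asymptotically. The bound is at most the variance of every IPS weighting scheme, and it equals the semiparametric efficiency bound when the loggers disagree everywhere. For bounded utilities and weights, full efficiency is attainable on exactly those instances where balanced IPS strictly improves on naive IPS. We also characterize when a slightly biased efficient estimator can dominate balanced IPS itself.
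\end{abstract}

\section{Introduction}

Search engines, recommenders and ad-placement systems record which action they took and how the user responded. Inverse propensity scoring (IPS) turns these records into an unbiased estimate of the utility of a policy that was never fielded. Since the deployed policy changes over time, the records typically come from several loggers, and the accuracy of the estimate depends on how they are pooled.

Agarwal et al.~\cite{abs} proved that dividing by the average propensity of the loggers is always at least as good as dividing by each sample's own propensity:
\begin{equation}\label{eq:source}
\Var[\Ubal]\le \Var[\Unaive].
\end{equation}
This holds for all utilities and all log sizes, so switching to $\Ubal$ carries no risk. We call an unbiased estimator with this property \emph{safe}. The balanced estimator is generally not efficient, however. Kallus et al.~\cite{ksu} found the efficiency bound $V^*/n$ and attained it asymptotically with a doubly robust estimator, but that estimator can be worse than $\Unaive$ in finite samples (Section~\ref{sec:toy}).

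In this paper, we find the best asymptotic variance that is compatible with safety. For every $\eps\in(0,1]$ we construct an unbiased \emph{Budgeted IPS Estimator} with
\begin{equation}\label{eq:intro}
\Var[\Ubud]\le(1-\eps)\Var[\Ubal]+\eps\Var[\Unaive]\le\Var[\Unaive]
\end{equation}
on every instance and for all log sizes. It treats a fraction $\eps$ of the gap in \eqref{eq:source} as a budget, and uses the budget to pay for learning a control variate. Given a consistent regression method, which always exists for Euclidean contexts, we obtain the following results.
\begin{enumerate}
\item With no bound on utilities or propensities, $n\Var[\Ubud]$ converges to an explicit quantity $V^\dagger$ (Theorem~\ref{thm:main}). No safe estimator has variance below $V^\dagger/n$ on any instance at any sample size (Theorem~\ref{thm:lower}). The bound $V^\dagger/n$ is at most the variance of both estimators of \cite{abs}, even with oracle weights. It equals $V^*/n$ if the loggers disagree at every context--action pair that the target uses.
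\item With bounded utilities and weights, $\Ubud$ attains $V^*$ on every instance where \eqref{eq:source} is strict, even if $\eps=e^{-o(n)}$ (Theorem~\ref{thm:bounded}). Where \eqref{eq:source} is an equality, every safe estimator coincides with $\Unaive$ (Theorem~\ref{thm:rigid}). The condition $\eps=e^{-o(n)}$ cannot be relaxed in general (Theorem~\ref{thm:exp}).
\item Suppose utilities are bounded and propensities are bounded below. Then some efficient estimator has mean squared error at most that of $\Ubal$, on every instance and at every sample size, if and only if the target omits an action in every context (Theorem~\ref{thm:mse}). This covers all deterministic targets.
\end{enumerate}

\section{Related Work}

The balanced estimator is the balance heuristic of Veach and Guibas~\cite{vg}, and versions of \eqref{eq:source} also appear in \cite{elvira,nedelec}. Agarwal et al.~\cite{abs} further derived the best constant weight for each log, which depends on the unknown utilities. Optimal sample-dependent weights amount to using the logging policies as control variates \cite{oz,konda}. Huh and Seo~\cite{hs} recently developed such weights for bandit logs, together with a cross-fitted implementation and a doubly robust extension.

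The closest work is that of Kallus et al.~\cite{ksu} and Huh and Seo~\cite{hs}. In both, finite-sample optimality holds for oracle estimators, while the variance comparisons for implementable estimators are asymptotic. The intrinsic efficiency guarantee of \cite{ku} is also asymptotic. For prediction-powered inference, Mani et al.~\cite{mani} show that guarantees of this type can fail in finite samples. We know of no earlier efficient estimator that retains \eqref{eq:source}, and of no earlier characterization of what safety permits.

Our construction borrows from online learning. Fitting a control variate only on past samples is a standard way to avoid bias \cite{kh}. We mix two predictors by exponential weights for an exp-concave loss \cite{cbl}. That the regret to one favored predictor can be made very small is the theme of \cite{evendar,kp}, and spending an accumulated surplus over a baseline is the idea behind conservative bandits \cite{wu}. Our additions are a budget estimated from the disagreement of the loggers, a schedule that handles arbitrary log sizes without loss, and a clipping scheme whose error the same budget covers.

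Our impossibility results are related to classical work on admissibility. Theorem~\ref{thm:rigid} adapts the induction on the number of nonzero values that Godambe and Joshi~\cite{gj} used for the Horvitz--Thompson estimator. The shrinkage step in Theorem~\ref{thm:mse} is also familiar from that literature. Theorem~\ref{thm:exp} uses a quantitative form of the method of Hodges and Lehmann~\cite{hl}.

\section{Problem Setting}

Contexts $x$ lie in a measurable space $\X$, and actions $y$ lie in a finite set $\Y$. The target policy $\tar$ and the loggers $\pi_1,\dots,\pi_m$ are fixed and known. We assume that $\tar(y|x)>0$ implies $\pi_i(y|x)>0$ for all $i$. This is the support condition of \cite{abs}, imposed for all utility functions.

An \emph{instance} consists of a context distribution and a conditional distribution of the utility $\delta$ given $(x,y)$. As in \cite{ksu,hs}, utilities may be noisy, and the deterministic utilities of \cite{abs} are a special case. The goal is to estimate the expected utility $U$ of $\tar$.

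Logger $i$ contributes $n_i\ge1$ samples $Z_{ij}=(i,x_{ij},y_{ij},\delta_{ij})$ with law $P_i$, and all samples are independent. Let
\[
n=\sum_i n_i,\qquad \alpha_i=\frac{n_i}{n},\qquad \pavg=\sum_i\alpha_i\pi_i,\qquad P=\sum_i\alpha_iP_i .
\]
We write $Pf$ and $P[f\mid\cdot\,]$ for expectations under $P$, and $\|f\|^2=Pf^2$. The symbol $\E$ averages over the logs. Limits are taken as $n\to\infty$ with the $\alpha_i$ and the instance fixed.

For a function $f$ of one sample, let $P_nf=\frac1n\sum_{i,j}f(Z_{ij})$. For an estimator $T$, let $V(T)=n\Var[T]$ and $\MSE(T)=\E(T-U)^2$. Define
\[
S(f,f')=\sum_i\alpha_i\Cov_{P_i}(f,f'),\qquad S(f)=S(f,f).
\]
Then $V(P_nf)=S(f)\le\Var_P(f)$.

\begin{definition}[Naive and Balanced IPS Estimators \cite{abs}]
Let $w=\tar/\pavg$, $G=\delta w$ and $N=\delta\tar/\pi_i$, all taken to be zero where $\tar=0$. Then $\Unaive=P_nN$ and $\Ubal=P_nG$. We write $\Vnaive=S(N)$ and $\Vbal=S(G)$.
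\end{definition}

Both are unbiased, since $P_iN=PG=U$. We study two sets of instances. The \emph{general model} contains all instances with $\Vnaive<\infty$. The \emph{bounded model} contains all instances with $\delta\in[0,1]$; whenever we use it, we assume that $w\le B$ for a known $B\ge1$.

\begin{definition}[Safety]
An estimator $T$ is \emph{$\eps$-safe} in a model if, on every instance of the model, it is unbiased and
\[
V(T)\le(1-\eps)\Vbal+\eps\Vnaive .
\]
For $\eps=0$ this means $V(T)\le\Vbal$. We call $T$ \emph{safe} if it is $1$-safe.
\end{definition}

\section{Balanced IPS and Control Variates}

We first compute the gap in \eqref{eq:source}, since it is the source of our budget.

\begin{definition}[Disagreement]
Let
\[
\chi(x,y)=\pavg(y|x)\sum_i\frac{\alpha_i}{\pi_i(y|x)}-1\quad\text{if }\tar(y|x)>0,
\]
and let $\chi(x,y)=1$ otherwise. Set $\Delta=P[G^2\chi]$.
\end{definition}

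By Jensen's inequality, $\chi\ge0$. It vanishes exactly at those pairs used by the target where all loggers have the same propensity.

\begin{proposition}[Variance Gap]\label{prop:gap}
We have $P[N\mid x,y,\delta]=G$ and $P[(N-G)^2\mid x,y,\delta]=G^2\chi$. Moreover,
\[
\Vnaive-\Vbal=\Delta+\sum_i\alpha_i(P_iG-U)^2,
\]
and \eqref{eq:source} is strict if and only if $\Delta>0$.
\end{proposition}

\begin{proof}
Given $(x,y,\delta)$, the label $i$ has probability $\alpha_i\pi_i/\pavg$. Hence $N$ has conditional mean $G$ and conditional second moment $G^2(1+\chi)$. It follows that $\Vnaive=\|G\|^2+\Delta-U^2$, whereas $\Vbal=\|G\|^2-\sum_i\alpha_i(P_iG)^2$. Subtracting gives the identity. If $\Delta=0$, then $N=G$ almost surely.
\end{proof}

For a measurable $A\subseteq\X\times\Y$, let $\HH(A)$ be the space of square-integrable functions $h(x,y)$ that vanish outside $A$ and satisfy $\sum_y\pavg(y|x)h(x,y)=0$. These are our control variates. The orthogonal projection of a function $f(x,y)$ onto $\HH(A)$ is
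\[
(\Pi_Af)(x,y)=\one_A(x,y)\left(f(x,y)-\frac{\sum_{y'}\pavg(y'|x)\one_A(x,y')f(x,y')}{\sum_{y'}\pavg(y'|x)\one_A(x,y')}\right),
\]
with $0/0=0$. Computing it requires only the policies.

Let $g=P[G\mid x,y]$ and $V_A=\Var_P(G-\Pi_Ag)$. Both $G-\Pi_Ag$ and the constants are orthogonal to $\HH(A)$. Therefore
\begin{equation}\label{eq:pyth}
S(G-h)\le\Var_P(G-h)=V_A+\|h-\Pi_Ag\|^2\qquad\text{for all }h\in\HH(A).
\end{equation}

\begin{definition}[Variance Bounds]
Let $A^\dagger=\{\chi>0\}$. The \emph{efficiency bound} is $V^*=V_{\X\times\Y}$, and the \emph{safe efficiency bound} is $V^\dagger=V_{A^\dagger}$.
\end{definition}

Written out, $V^*=P[w^2\Var(\delta\mid x,y)]+\Var_P(P[G\mid x])$, which is the bound of \cite{ksu}. We always have $V^*\le V^\dagger$, with equality if $\chi>0$ everywhere. The next proposition uses the known link between weights and control variates \cite{oz,konda,hs} to show that no IPS weighting scheme goes below $V^\dagger$.

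\begin{proposition}[Comparison with Weighted Estimators]\label{prop:weights}
If $f\in L^2(P)$ satisfies $P[f\mid x,y,\delta]=G$, then $V^\dagger\le V(P_nf)$.
\end{proposition}

\begin{proof}
Let $\mu_i=P_if$ and $h=\sum_i\alpha_i\mu_i(\pi_i/\pavg-1)$. Then $h\in\HH(A^\dagger)$ and $\sum_i\alpha_i\mu_i=U$. The conditional mean of $f-\mu_i$ given $(x,y,\delta)$ is $G-h-U$. Thus
\[
S(f)=\|f-\mu_i\|^2\ge\|G-h-U\|^2\ge V^\dagger .\qedhere
\]
\end{proof}

This covers $\Ubal$, the Weighted IPS Estimator of \cite{abs} (take $f=n\lambda_iN$ with $\sum_i n_i\lambda_i=1$), and the IPS class of \cite{hs}.

\subsection{Limitations of Existing Estimators}\label{sec:toy}

Table~\ref{tab:toy} gives a toy example with one context and two logs of equal size. The loggers agree only on $y_1$. Even the best sample-dependent weights leave a normalized variance that is seven times $V^\dagger$.

\begin{table}[t]
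\centering
\begin{tabular}{lcccc}
\toprule
 & $y_1$ & $y_2$ & $y_3$ & $y_4$\\
\midrule
$\delta$ & 0 & 1 & 0 & 0\\
$\pi_1$ & 3/12 & 2/12 & 2/12 & 5/12\\
$\pi_2$ & 3/12 & 4/12 & 4/12 & 1/12\\
$\tar$ & 1/4 & 1/4 & 1/4 & 1/4\\
\bottomrule
\end{tabular}
\qquad
\begin{tabular}{lc}
\toprule
 & $n\times$ variance\\
\midrule
Naive IPS & 7/32\\
Balanced IPS \cite{abs} & 13/72\\
Oracle Weighted IPS \cite{abs} & 5/28\\
Oracle IPS weights of \cite{hs} & 7/48\\
$V^\dagger$ & 1/48\\
$V^*$ & 0\\
\bottomrule
\end{tabular}
\caption{A toy instance on which all IPS weighting schemes are far from the safe efficiency bound.}
\label{tab:toy}
\end{table}

The doubly robust estimator reaches $V^*$, but it is not safe. Take one context, two actions, a uniform target, and equally large logs from $(\frac12+s,\frac12-s)$ and $(\frac12-s,\frac12+s)$. Let $\delta$ be a fair coin that is independent of the action, and cross-fit per-action sample means. At $s=0$, the correction added to $\Ubal=\Unaive$ has positive variance and is uncorrelated with $\Ubal$, so it strictly increases the variance. For fixed $n$, both variances are continuous in $s$. The doubly robust estimator is therefore also worse than $\Unaive$ for small $s>0$, where the loggers disagree everywhere.

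\section{Sequential IPS Estimator}

A control variate has mean zero under $P$, but not under each $P_i$. To avoid bias, each fitted control variate must be applied to the logs in exactly the proportions $\alpha_i$. We arrange this for arbitrary $n_i$ by sharing samples between rounds.

Let $R=\lfloor\min_in_i/2\rfloor$. If $R=0$, the estimators in this section and the next are defined to be $\Ubal$. Otherwise, for $k=1,\dots,R$, let \emph{batch $k$} consist of the samples $Z_{ij}$ with $(k-1)/R<j/n_i\le k/R$. Each batch has at least two samples from each logger. Let
\[
\omega_{ijk}=n_i\cdot\operatorname{length}\Big(\big(\tfrac{j-1}{n_i},\tfrac{j}{n_i}\big]\cap\big(\tfrac{k-1}{R},\tfrac{k}{R}\big]\Big),
\qquad\text{so that}\qquad
\sum_k\omega_{ijk}=1,\quad\sum_j\omega_{ijk}=\frac{n_i}{R}.
\]
A sequence indexed by $k$ is \emph{predictable} if its $k$-th term depends only on batches $1,\dots,k-1$ and on random numbers drawn independently of the logs.

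\begin{definition}[Sequential IPS Estimator]
For predictable and uniformly bounded $h_1,\dots,h_R\in\HH(\X\times\Y)$, let $\bar h_{ij}=\sum_k\omega_{ijk}h_k$ and
\[
\Useq=\frac1n\sum_{i,j}(G-\bar h_{ij})(Z_{ij}).
\]
\end{definition}

\begin{proposition}[Bias and Variance of Sequential IPS Estimator]\label{prop:seq}
The estimator $\Useq$ is unbiased, and
\[
V(\Useq)\le\frac1R\sum_{k}\E\,S(G-h_k).
\]
\end{proposition}

\begin{proof}
If $Z_{ij}$ is in batch $b$, then $\omega_{ijk}=0$ for $k>b$. So $\bar h_{ij}$ is determined before batch $b$ is seen. For every realization of the $h_k$,
\[
\sum_{i,j}P_i(G-\bar h_{ij})=nU-\frac nR\sum_kPh_k=nU .
\]
Hence $n(\Useq-U)$ is the sum of the terms $(G-\bar h_{ij})(Z_{ij})-P_i(G-\bar h_{ij})$. Listed in batch order, these are martingale differences, which proves unbiasedness. By their orthogonality and the convexity of the variance,
\[
n^2\Var[\Useq]=\sum_{i,j}\E\Var_{P_i}(G-\bar h_{ij})
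\le\sum_{i,j,k}\omega_{ijk}\,\E\Var_{P_i}(G-h_k)
=\frac nR\sum_k\E\,S(G-h_k).\qedhere
\]
\end{proof}

\section{Budgeted IPS Estimator}

It remains to choose the $h_k$. In each round we take a candidate control variate and decide how much of it we can afford to use.

Let $\hat P_kf$ be the $\alpha$-weighted average of the per-logger sample means of $f$ in batch $k$. Let $\hat S_k(f)$ be the same average of the unbiased per-logger sample variances. Their expectations are $Pf$ and $S(f)$. The construction takes $\eps\in(0,1]$, a bound $B$, and three further inputs:
\begin{itemize}
\item a fixed function $F$ of one sample with $|F|\le B$, which stands in for $G$;
\item predictable candidates $\hat h_k\in\HH(\X\times\Y)$ with $|\hat h_k|\le B$;
\item deposits $d_k\in[0,1]$, each a function of batch $k$, with a common mean $\bar d$.
\end{itemize}
Except in Section~\ref{sec:mse}, we use
\[
d_k=\hat P_k\min\{1,G^2\chi\}.
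\]
Then $\bar d\le\min\{1,\Delta\}$, and $\bar d>0$ exactly when $\Delta>0$.

\begin{definition}[Budgeted IPS Estimator]
Let $L=16B^2$ and $\ell_k(\beta)=\hat S_k(F-\beta\hat h_k)$. Starting from $a_1=0$, set
\[
\beta_k=\frac{a_k}{1+a_k},\qquad
a_k'=a_k\exp\Big(\frac{\ell_k(0)-\ell_k(1)}{L}\Big),\qquad
a_{k+1}=a_k'+\frac{\eps d_k}{2L}.
\]
The estimator $\Ubud$ is $\Useq$ with $h_k=\beta_k\hat h_k$.
\end{definition}

The odds $a_k$ stay at zero until a deposit is made. After that, they grow geometrically if the candidates reduce the variance.

\begin{lemma}\label{lem:budget}
For $R\ge1$ we have
\begin{equation}\label{eq:regzero}
\frac1R\sum_k\E\,S(F-h_k)\le S(F)+\frac{\eps\bar d}{2}.
\end{equation}
If $\bar d>0$, we also have
\begin{equation}\label{eq:regone}
\frac1R\sum_k\E\,S(F-h_k)\le\frac1R\sum_k\E\,S(F-\hat h_k)+r,
\qquad r=\frac LR\Big(\frac1{\bar d}+\log\Big(1+\frac{4L}{\eps\bar d}\Big)\Big).
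\end{equation}
\end{lemma}

\begin{proof}
An unbiased sample variance is the average of half the squared differences over all pairs. Hence $0\le\ell_k\le(4B)^2/2=L/2$ on $[0,1]$. Since $\hat S_k$ is a positive semidefinite quadratic form, Cauchy--Schwarz gives $(\ell_k')^2\le2\ell_k\ell_k''\le L\ell_k''$. So $e^{-\ell_k/L}$ is concave on $[0,1]$, and
\begin{equation}\label{eq:concave}
e^{-\ell_k(\beta_k)/L}\ge\frac{e^{-\ell_k(0)/L}+a_ke^{-\ell_k(1)/L}}{1+a_k}
=e^{-\ell_k(0)/L}\,\frac{1+a_k'}{1+a_k}.
\end{equation}
Using $\log(1+a_{k+1})\le\log(1+a_k')+\eps d_k/(2L)$, we get
\[
\ell_k(\beta_k)-\ell_k(0)\le L\log(1+a_k)-L\log(1+a_{k+1})+\frac{\eps d_k}{2}.
\]
Because $a_1=0$, the sum over $k$ is at most $\frac\eps2\sum_kd_k$. By predictability, $\E\ell_k(\beta_k)=\E S(F-h_k)$, and likewise for $\ell_k(0)$ and $\ell_k(1)$. This proves \eqref{eq:regzero}.

If $a_k>0$, the right side of \eqref{eq:concave} equals $e^{-\ell_k(1)/L}(1+1/a_k')/(1+1/a_k)$. Since $a_{k+1}\ge a_k'$,
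\[
\ell_k(\beta_k)-\ell_k(1)\le L\log(1+1/a_k)-L\log(1+1/a_{k+1}).
\]
Let $\tau$ be the first $k$ with $d_k\ge\bar d/2$, and let $\tau=R$ if there is none. These events are independent, and each has probability at least $\bar d/2$ because $d_k\le1$. Thus $\E\tau\le2/\bar d$. The first $\tau$ rounds contribute at most $\tau L/2$ to $\sum_k(\ell_k(\beta_k)-\ell_k(1))$. If $\tau<R$, then $a_{\tau+1}\ge\eps\bar d/(4L)$, and the remaining rounds telescope to at most $L\log(1+4L/(\eps\bar d))$. Taking expectations proves \eqref{eq:regone}.
\end{proof}

We build the candidates from predictable regression estimates $\hat g_k$ of $g$. We call them \emph{consistent} on an instance if
\[
e_R=\frac1R\sum_k\E\|\hat g_k-g\|^2\longrightarrow0 .
\]
For $\X\subseteq\mathbb{R}^p$, one method is consistent on all instances. From each earlier batch, take the first sample of a logger drawn with probabilities $\alpha_i$. This gives i.i.d.\ draws from $P$. Stone~\cite{stone} proved that nearest-neighbor regression on such data converges in expected squared $L^2$ error whenever the response has a finite second moment, provided the number of neighbors tends to infinity sublinearly.

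Averaging an estimator over its auxiliary random numbers preserves its mean and cannot increase its variance. We may therefore regard all estimators as functions of the logs.

\subsection{Unbounded Utilities}

In the general model, a rare and very large utility may be correlated with a candidate in a way that the logs do not reveal. We therefore use candidates only where the loggers disagree, since there a large utility also enlarges the gap. Write $\clip_c$ for truncation to $[-c,c]$, and set
\begin{equation}\label{eq:general}
\begin{gathered}
K=R^{1/5},\qquad B=2K^2/\eps,\qquad A_K=\{\chi\ge1/K\},\\
\hat h_k=\Pi_{A_K}\clip_{K/2}(\hat g_k),\qquad F^\circ=G-N\one_{A_K^c},\qquad F=\clip_B(F^\circ).
\end{gathered}
\end{equation}
Note that $|\hat h_k|\le K\le B$. Clipping affects only the choice of the control variates, so it introduces no bias. We can now state our main result.

\begin{theorem}\label{thm:main}
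Fix $\eps\in(0,1]$ and use the inputs \eqref{eq:general}. On every instance of the general model, the following hold.
\begin{enumerate}
\item[(a)] For all $n_1,\dots,n_m$ and every regression method, $\Ubud$ is unbiased and
\[
V(\Ubud)\le\Vbal+\eps\Delta\le(1-\eps)\Vbal+\eps\Vnaive .
\]
\item[(b)] If the regression is consistent, then $V(\Ubud)\to V^\dagger$.
\end{enumerate}
\end{theorem}

\begin{proof}
The case $R=0$ is trivial, so let $K\ge1$. We first bound the error made by replacing $G$ with $F$. By Proposition~\ref{prop:gap},
\[
\|F^\circ\|^2=P[G^2\one_{A_K}]+P[G^2\chi\one_{A_K^c}]\le\min\{K\Delta,\|G\|^2\}.
\]
Let $h\in\HH(A_K)$ with $|h|\le K$. The function $G-F^\circ=N\one_{A_K^c}$ vanishes wherever $h\ne0$, and it has the same mean $\mu$ under every $P_i$. Hence $S(G-F^\circ,h)=-\mu\,Ph=0$. Furthermore,
\[
|F^\circ-F|=(|F^\circ|-B)_+\le\frac{(F^\circ)^2}{4B}
\qquad\text{and}\qquad |h-P_ih|\le2K .
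\]
Together these give
\begin{equation}\label{eq:clip}
\begin{aligned}
\big|[S(G-h)-S(G)]-[S(F-h)-S(F)]\big|
&=2\,|S(F^\circ-F,h)|\\
&\le\frac{K\|F^\circ\|^2}{B}\le\frac\eps2\min\Big\{\Delta,\frac{\|G\|^2}{K}\Big\}.
\end{aligned}
\end{equation}

For (a), Proposition~\ref{prop:seq} gives unbiasedness. Combining its variance bound with \eqref{eq:clip} and \eqref{eq:regzero} gives
\[
V(\Ubud)\le S(G)+\frac{\eps\bar d}{2}+\frac{\eps\Delta}{2}\le\Vbal+\eps\Delta .
\]
The second inequality in (a) follows from Proposition~\ref{prop:gap}.

For (b), part (a) and Theorem~\ref{thm:lower} below give $V(\Ubud)\ge V^\dagger$, so we only need an upper bound. If $\Delta=0$, then $g=0$ almost surely on $A^\dagger$, and $V(\Ubud)\le\Vbal\le\Var_P(G)=V^\dagger$.

Now let $\Delta>0$. Apply \eqref{eq:clip} to both $h_k$ and $\hat h_k$, and use \eqref{eq:regone} and \eqref{eq:pyth}. This yields
\[
V(\Ubud)\le V^\dagger+\frac1R\sum_k\E\|\hat h_k-\Pi_{A^\dagger}g\|^2+\frac{\eps\|G\|^2}{K}+r .
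\]
The last two terms tend to zero, since $K\to\infty$ and $L=64R^{4/5}/\eps^2$. Projection and clipping are contractions, so
\[
\|\hat h_k-\Pi_{A^\dagger}g\|\le\|\hat g_k-g\|+\|\clip_{K/2}(g)-g\|+\|\Pi_{A_K}g-\Pi_{A^\dagger}g\| .
\]
Consistency handles the first term, and the second tends to zero because $g\in L^2(P)$. For the third, fix $x$. Since $\Y$ is finite, $\sum_y\pavg(\Pi_{A_K}g-\Pi_{A^\dagger}g)^2$ is zero for all large $K$. It is also at most $4\sum_y\pavg g^2$, which is integrable in $x$. Dominated convergence completes the proof.
\end{proof}

\subsection{Bounded Utilities}

In the bounded model, a budget earned anywhere can be spent everywhere. We take $F=G$, and we let $\hat h_k$ be $\Pi_{\X\times\Y}$ applied to the truncation of $\hat g_k$ to $[0,B]$.

\begin{theorem}\label{thm:bounded}
With these inputs, $\Ubud$ is $\eps$-safe in the bounded model for all log sizes and every regression method. If $\Delta>0$ and $R\ge1$, then also
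\[
V(\Ubud)\le V^*+e_R+\frac{16B^2}{R}\Big(\frac1{\bar d}+\log\Big(1+\frac{64B^2}{\eps\bar d}\Big)\Big).
\]
In particular, if $\Delta>0$, the regression is consistent and $\log(1/\eps_n)=o(n)$, then $V(\Ubud)\to V^*$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:seq} and \eqref{eq:regzero} give unbiasedness and $V(\Ubud)\le\Vbal+\eps\bar d/2$. Since $\bar d\le\Delta$, this proves $\eps$-safety. As $g\in[0,B]$, we have $\|\hat h_k-\Pi_{\X\times\Y}\,g\|\le\|\hat g_k-g\|$. The displayed bound then follows from \eqref{eq:regone} and \eqref{eq:pyth}. The matching lower bound for the limit is in Theorem~\ref{thm:lower}.
\end{proof}

On the toy instance of Table~\ref{tab:toy}, the balanced estimator lowers the normalized variance from about $0.219$ to $0.181$. Theorem~\ref{thm:main} lowers it to $0.021$ in the limit while remaining safe on all other instances. If the utilities are known to lie in $[0,1]$, Theorem~\ref{thm:bounded} lowers it to $0$.

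\section{Optimality Analysis}

We now ask whether any estimator can do better. Throughout, an estimator must meet its requirement on the whole model, including the instances with noisy utilities.

\subsection{Can a safe estimator go below $V^\dagger$?}

It cannot, on any instance or at any sample size. The first step of the proof is the usual Cram\'er--Rao argument. The second step derives additional constraints from safety.

\begin{theorem}\label{thm:lower}
If $T$ is safe in the general model, then $V(T)\ge V^\dagger$ on every instance of that model. If $T$ is unbiased on the bounded model, then $V(T)\ge V^*$ on every instance of that model.
\end{theorem}

\begin{proof}
Fix an instance on which $T$ has finite variance. Among the square-integrable functions $\psi(x,y,\delta)$, let $\mathcal{L}$ consist of those with
\[
n\Cov(T,P_n\psi)=\Cov_P(G,\psi).
\]
This is a closed subspace that contains the constants.

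\emph{Step 1: consequences of unbiasedness.}
Let $\psi$ be bounded. Suppose that it is either a mean-zero function of $x$, or has conditional mean zero given $(x,y)$. For small $|\theta|$, multiplying every $P_i$ by $1+\theta\psi$ gives another instance of the model, with utility $U+\theta P[G\psi]$. Hence
\[
\E\Big[T\prod_{i,j}\big(1+\theta\psi(Z_{ij})\big)\Big]=U+\theta P[G\psi].
\]
Comparing the coefficients of $\theta$ shows that $\psi\in\mathcal{L}$.

\emph{Step 2: consequences of safety in the general model.}
Let $\phi(x,y)$ be bounded and vanish on $A^\dagger$. Wherever $\phi\ne0$, we have $\tar/\pi_i=w>0$ for all $i$. Let $Q=T-\Unaive$, and fix $\lambda\in\mathbb{R}$ and $p\in(0,1)$. Attach an independent $\xi\sim\mathrm{Bernoulli}(p)$ to each sample. Where $\phi\neq0$, replace the utility by
\[
\delta'=\delta+\frac{\lambda\,\xi\,\phi}{p\,w}.
\]
Primes denote values on the modified logs. We have $N'=N+\lambda\xi\phi/p$, so the modified logs come from an instance of the general model, and $\E Q'=0$.

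The same is true if $\xi$ has conditional success probability $p+\theta\phi(x,y)$ for small $|\theta|$. Differentiating $\E Q'=0$ at $\theta=0$ gives $\E\big[Q'\,P_n((\xi-p)\phi)\big]=0$. With $W=\Unaive+\lambda P_n\phi$, safety on the modified instance therefore reads
\[
0\ge\E\big[Q'^2+2Q'\Unaive'\big]=\E\big[Q'^2+2Q'W\big].
\]
With probability $(1-p)^n$ all the $\xi$ are zero, and then $Q'=Q$. Otherwise we use $Q'^2+2Q'W\ge-W^2$. Since $Q$ and $W$ are independent of the $\xi$,
\[
(1-p)^n\,\E[Q^2+2QW]\le\big(1-(1-p)^n\big)\,\E W^2 .
\]
Letting $p\to0$ gives
\[
\E[Q^2+2Q\Unaive]+2\lambda\,\E[Q\,P_n\phi]\le0 .
\]
As $\lambda$ is arbitrary, $\E[Q\,P_n\phi]=0$. Thus $n\Cov(T,P_n\phi)=S(N,\phi)=P[G\phi]-U\,P\phi$, which means $\phi\in\mathcal{L}$.

\emph{Step 3: projection.}
A function orthogonal to the constants and to all $\psi$ of Step 1 depends only on $(x,y)$ and has conditional mean zero given $x$. If it is also orthogonal to all $\phi$ of Step 2, it vanishes outside $A^\dagger$. So $\mathcal{L}^\perp\subseteq\HH(A)$, where $A=A^\dagger$ for the first claim and $A=\X\times\Y$ for the second. It follows that $\psi=G-\Pi_Ag$ lies in $\mathcal{L}$. By Cauchy--Schwarz,
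\[
V_A=\Cov_P(G,\psi)=n\Cov(T,P_n\psi)\le\sqrt{V(T)\,S(\psi)}\le\sqrt{V(T)\,V_A}.\qedhere
\]
\end{proof}

\subsection{Can anything be gained without a budget?}

Our results need $\eps>0$, and Theorem~\ref{thm:bounded} needs $\Delta>0$. Neither condition can be dropped.

\begin{theorem}\label{thm:rigid}
In either model, a $0$-safe estimator equals $\Ubal$ almost surely on every instance. A safe estimator equals $\Ubal=\Unaive$ almost surely on every instance with $\Delta=0$.
\end{theorem}

\begin{proof}
Fix an instance. For $t\in(0,1)$, \emph{thin} it by keeping each utility with probability $t$ and replacing it by zero otherwise. Thinning preserves both models and the property $\Delta=0$. In both cases of the theorem, the estimator $T$ thus satisfies $V(T)\le\Vbal$ on every thinned instance.

Number the samples $Z_1,\dots,Z_n$. For $J\subseteq\{1,\dots,n\}$, let $Q_J$ be the value of $T-\Ubal$ after the utilities outside $J$ are set to zero. The case $t=1/2$ shows that each $Q_J$ is square-integrable. Suppose that some $Q_J$ is not almost surely zero, and let $k$ be the smallest size of such a $J$.

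For a bounded $u(x,y,\delta)$ and small $t$ and $|\theta|$, keeping each utility with probability $t(1+\theta u)$ also gives an instance of the model. By unbiasedness,
\[
\sum_J\E\Big[Q_J\prod_{j\in J}t\big(1+\theta u(Z_j)\big)\prod_{j\notin J}\Big(1-t\big(1+\theta u(Z_j)\big)\Big)\Big]=0 .
\]
The left side is a polynomial in $t$ and $\theta$. Its coefficient of $t^k\theta$ gives
\[
\sum_{|J|=k}\E\Big[Q_J\sum_{j\in J}u(Z_j)\Big]=0 .
\]
By approximation in $L^2(P)$, this also holds for $u=G$. On the instance thinned with probability $t$, we therefore have
\begin{align*}
\Var[T]-\Var[\Ubal]
&=\sum_Jt^{|J|}(1-t)^{n-|J|}\,\E\Big[Q_J^2+\frac2nQ_J\sum_{j\in J}G(Z_j)\Big]\\
&=t^k\sum_{|J|=k}\E Q_J^2+O(t^{k+1}).
\end{align*}
This is positive for small $t$, a contradiction. So every $Q_J$ vanishes, including the one with $J=\{1,\dots,n\}$.
\end{proof}

In the bounded model, Theorems~\ref{thm:bounded}, \ref{thm:lower} and \ref{thm:rigid} determine the best limiting value of $V(T)$ among safe estimators. It is $V^*$ if \eqref{eq:source} is strict and $\Vnaive$ otherwise. The Budgeted IPS Estimator attains it in both cases.

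\subsection{How small can the budget be?}

Theorem~\ref{thm:bounded} allows $\eps_n$ to decay at any subexponential rate. Exponential decay can rule out efficiency, even for biased estimators.

\begin{theorem}\label{thm:exp}
Let $|\Y|\ge2$, and suppose that $\tar(y|x_0)>0$ for all $y$ at some context $x_0$. Let $c,C>0$, and let the estimators $T_n$ satisfy
\[
\MSE(T_n)\le\Var[\Ubal]+Ce^{-cn}
\]
on all instances of the bounded model whose context is always $x_0$. Then $n\MSE(T_n)\to\Vbal>V^*$ on one such instance. That instance has $\Delta>0$ unless all loggers coincide at $x_0$.
\end{theorem}

\begin{proof}
Let $\kappa=\min_yw(x_0,y)>0$. For $\theta\in[0,1]^\Y$, consider the instance with $\delta=\kappa\xi/w$, where $\xi\sim\mathrm{Bernoulli}(\theta_y)$ given $y$. Then $\Ubal=\kappa P_n\xi$. Put $Q=T_n-\Ubal$ and $\gamma=Ce^{-cn}$.

First let all $\theta_y$ equal $t$. The $\xi$ are then i.i.d.\ and independent of the actions. So $b(t)=\E_tQ$ is a polynomial with $t(1-t)b'(t)=n\,\E_t[Q(P_n\xi-t)]$. The hypothesis becomes
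\begin{equation}\label{eq:info}
\E_tQ^2+\frac{2\kappa}{n}\,t(1-t)\,b'(t)\le\gamma\qquad(0\le t\le1).
\end{equation}
At a maximizer of $|b|$ on $[0,1]$, the second term is zero. Hence $|b|\le\sqrt\gamma$ on all of $[0,1]$.

Let $s=(1-e^{-c/4})/2$. By the mean value theorem, $|b'(t_n)|\le2\sqrt\gamma/s$ for some $t_n\in[\frac12,\frac12+s]$. Then \eqref{eq:info} gives
\[
\E_{t_n}Q^2\le\gamma+\frac{\kappa\sqrt\gamma}{ns}=O(e^{-cn/2}).
\]
Now fix a nonconstant $\theta\in[\frac12,\frac12+s]^\Y$. The likelihood ratio of the logs under $\theta$ to the logs under $t_n$ is at most $(1-2s)^{-n}=e^{cn/4}$. Thus $\E_\theta Q^2=O(e^{-cn/4})$, and $n\MSE(T_n)\to\Vbal$ under $\theta$. On this instance,
\[
\Vbal-V^*=\sum_i\alpha_i\Var_{y\sim\pi_i(\cdot|x_0)}(\kappa\theta_y)>0 .
\]
Every action has a nonzero utility with positive probability, which gives the claim about $\Delta$.
\end{proof}

Since $\Vnaive$ is bounded on these instances, an $e^{-cn}$-safe estimator satisfies the hypothesis. The proof also applies along any subsequence. So suppose the target has full support in some context where the loggers differ. Then an $\eps_n$-safe estimator can attain $V^*$ on all instances with $\Delta>0$ only if $\log(1/\eps_n)=o(n)$, which matches Theorem~\ref{thm:bounded}.

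\subsection{Can a biased estimator dominate $\Ubal$?}\label{sec:mse}

By Theorem~\ref{thm:rigid}, no unbiased estimator improves uniformly on $\Ubal$. A bias of order $1/n$ can change this, because shrinking toward zero may supply the budget.

\begin{theorem}\label{thm:mse}
Let $|\Y|\ge2$ and $\pi_i(y|x)\ge\rho>0$ for all $i,x,y$. Assume a regression method that is consistent on the whole bounded model. The following are equivalent.
\begin{enumerate}
\item[(a)] There are estimators $T_n$ such that, on every instance of the bounded model,
\[
\MSE(T_n)\le\Var[\Ubal]\ \text{ for all }n,\qquad\text{and}\qquad n\MSE(T_n)\to V^* .
\]
\item[(b)] In every context, $\tar$ gives probability zero to some action.
\end{enumerate}
\end{theorem}

\begin{proof}
If (b) fails, then Theorem~\ref{thm:exp} rules out (a).

Assume (b). Then $P_i(G=0)\ge\rho$, so Cauchy--Schwarz gives $(P_iG)^2\le(1-\rho)P_iG^2$. Hence
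\[
\Vbal\ge\rho\|G\|^2\ge\rho U^2 .
\]
Use the inputs of Theorem~\ref{thm:bounded} with $B=1/\rho$ and $\eps=\rho/n$, but take the deposits $d_k=\hat S_k(G)/B^2\in[0,1]$. Their mean is $\bar d=\Vbal/B^2\le\Vbal$. By Proposition~\ref{prop:seq} and \eqref{eq:regzero}, $\Ubud$ is unbiased and $V(\Ubud)\le(1+\eps)\Vbal$. For $T_n=\Ubud/(1+\eps)$ we obtain
\[
n\MSE(T_n)=\frac{V(\Ubud)+\eps\rho U^2}{(1+\eps)^2}\le\frac{1+2\eps}{(1+\eps)^2}\,\Vbal\le\Vbal .
\]
If $\Vbal>0$, then $\bar d>0$, and the proof of Theorem~\ref{thm:bounded} gives $V(\Ubud)\to V^*$. Therefore $n\MSE(T_n)\to V^*$. If $\Vbal=0$, then $G=0$ almost surely, and $\MSE(T_n)=V^*=0$.
\end{proof}

\section{Conclusion}

We strengthened the variance comparison of Agarwal et al.~\cite{abs} by finding the smallest asymptotic variance that an unbiased estimator can have while satisfying it. For unbounded utilities, the answer is the new bound $V^\dagger$. For bounded utilities and weights, it is the efficiency bound $V^*$ wherever their inequality is strict. In both models, the Budgeted IPS Estimator attains the optimum while risking an arbitrarily small fraction of the gain of balanced over naive IPS.

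Several questions remain. Our safety guarantees hold at every sample size, but efficiency, and with it the comparison to oracle weights, holds only in the limit. We have not optimized constants or run experiments, so the log sizes at which the gains become visible are not known. It would also be useful to find an analogue of $V^\dagger$ for loggers that are trained on earlier logs.

\end{document}
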